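# Computing the Fisher–Rao Distance Between Gaussians in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that approximates the Fisher–Rao distance between any two multivariate Gaussians to error $\varepsilon$. Its running time is polynomial in the input size plus $\exp(\mathrm{polylog}(\Lambda/\varepsilon))$, where $\Lambda$ is the logarithm of the conditioning of the pair. We represent Gaussians by positive definite matrices, which turns the distance into a non-convex optimization problem on a Riemannian manifold. We prove that along a shortest path the mean moves in only polylogarithmically many bursts, and that its increments form a totally nonnegative matrix. These two facts allow dynamic programming to find the global optimum.

## 1 Introduction

The Fisher–Rao distance is the geodesic distance of the Fisher information metric (Rao, 1945). For Gaussians it is used in diffusion tensor imaging, clustering and the simplification of mixture models. Formulas are known only in special cases, such as dimension one, equal means or equal covariances. How to compute it for a general pair is a long-standing question (Skovgaard, 1984; Pinele et al., 2020; Lawson et al., 2023).

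Eriksen (1987) solved the geodesic equation for a given initial velocity, and Kobayashi (2023) explained the solution as a Riemannian submersion. To reach a prescribed endpoint, Han and Park (2014) used shooting. Calvo and Oller (1990) obtained a closed-form lower bound. Nielsen (2023) stated a $(1+\varepsilon)$-approximation that measures an explicit curve, under the premise that this curve is the shortest geodesic. That construction fixes a matrix block which has to be optimized, so in general it yields only an upper bound (see Section 5).

Two difficulties remain. A geodesic found by a local method comes with no certificate that it is shortest. An exhaustive search has too many variables, and these range over exponentially many scales.

Wang et al. (2020), following Hosseini and Sra (2015), encode a Gaussian as one augmented positive definite matrix and treat policy optimization as a non-convex problem on that manifold. Their proximal method converges to critical points. We use a related formulation for the Fisher–Rao distance, where the global optimum is required.

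More specifically, we first augment each Gaussian to a matrix of order $2n+1$, so that the squared distance becomes the minimum of an integral of log-determinants. We then show that a near-minimizer factors through a totally nonnegative matrix with polylogarithmically many columns. Finally, we optimize that matrix one row at a time. To our knowledge, this is the first algorithm for all pairs of Gaussians whose running time is proved to be quasi-polynomial in both the input size and $1/\varepsilon$. We do not obtain polynomial time, and the exponent in our bound is large.

## 2 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The all-ones vector is $\mathbf 1$.

### 2.1 Fisher–Rao distance

On nondegenerate Gaussians $\mathcal N(\mu,\Sigma)$ in $\mathbb R^n$, the Fisher metric is
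$$d\mu^\top\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big).$$
It is complete and affine invariant. We may therefore take the two endpoints to be
$$\mathcal N(0,I),\qquad \mathcal N(\Delta,\Sigma),\qquad \Sigma=\operatorname{diag}(v_i),\quad v_i=e^{\lambda_i}.$$
Let $\rho$ be their distance, and put
$$\mathcal E=\rho^2-\tfrac12\sum_i\lambda_i^2,\qquad \Lambda=2+\max_i|\lambda_i|+\log(1+\|\Delta\|^2).$$
We call $\mathcal E$ the *excess*. For rational inputs, $\Lambda$ is at most polynomial in the input size.

Along a geodesic $(\mu_t,\Sigma_t)$ with $\mu_0=0$, there is a constant vector $b$ such that
$$\mu_t'=\Sigma_tb,\qquad K_t:=\Sigma_t^{-1}\Sigma_t'=K_0-b\mu_t^\top \tag{1}$$
(Skovgaard, 1984; Kobayashi, 2023). The squared speed of the mean is $\beta(t)=b^\top\Sigma_tb$.

### 2.2 Riemannian space of positive definite matrices

With the metric $\operatorname{tr}((P^{-1}dP)^2)$, the distance is $d(P_0,P_1)=\|\log(P_0^{-1/2}P_1P_0^{-1/2})\|_F$. The unique geodesic from $I$ to $P$ is $P^t$. The space has nonpositive curvature (Bhatia, 2007), so for $s\in[0,1]$ and $Z\succ0$,
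$$d(Z,P^s)^2\le(1-s)\,d(Z,I)^2+s\,d(Z,P)^2-s(1-s)\,d(I,P)^2. \tag{2}$$

### 2.3 Totally nonnegative matrices and sign patterns

A matrix is totally nonnegative (TN) if all its minors are nonnegative, and totally positive (TP) if they are all positive. Products of TN matrices are TN. Every TN matrix is a limit of TP matrices. By Fekete's criterion, a matrix is TP if all its minors with consecutive rows and consecutive columns are positive. See Pinkus (2010).

Consider a walk on an $n\times m$ grid. From $(i,j)$ it moves to $(i,j-1)$ with probability $\theta_{ij}$, where $\theta_{i1}=0$, and otherwise to $(i+1,j)$. For positive $\Delta_i$, define
$$X(\theta)_{ij}=\Delta_i\Pr[\text{the walk from }(i,m)\text{ exits at }(n+1,j)].$$
By Lindström (1973), each minor of $X(\theta)$ is a sum of weights of vertex-disjoint path families. Hence $X(\theta)$ is TN.

Conversely, every TN matrix with row sums $\Delta_i$ equals some $X(\theta)$. Indeed, every TP matrix is the path matrix of this grid for suitable positive edge and source weights (Postnikov, 2006, Section 6, rectangular diagram). Normalizing by the total path weight leaving each vertex turns the weights into probabilities. The TN case follows by compactness.

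Finally, $N\ge p$ real polynomials of degree at most $k$ in $p$ variables realize at most $(CkN)^p$ sign patterns (Pollack and Roy, 1993).

## 3 Modeling Gaussians using positive definite matrices

For an $n\times n$ matrix $Y$, define $P(\mu,\Sigma,Y)=MDM^\top$, where
$$M=\begin{pmatrix}I&0&0\\ \mu^\top&1&0\\ Y&-\mu&I\end{pmatrix},\qquad D=\operatorname{diag}(\Sigma^{-1},1,\Sigma).$$
Up to the sign of $\mu$, the leading block of order $n+1$ is the inverse of the augmented covariance $\left(\begin{smallmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{smallmatrix}\right)$ used by Calvo and Oller (1990) and Wang et al. (2020). Call $Y$ *admissible* if $Y+Y^\top=-\mu\mu^\top$. The next lemma restates the Eriksen–Kobayashi submersion.

**Lemma 1.** We have $\rho^2=\min_Y\frac14\|\log P(\Delta,\Sigma,Y)\|_F^2$, the minimum being over admissible $Y$. For a minimizing geodesic on $[0,1]$, put $Y_t=-\int_0^t\mu\,d\mu^\top$. Then $P(\mu_t,\Sigma_t,Y_t)=e^{tA}$ for a symmetric matrix $A$, and $Y^*=Y_1$ attains the minimum.

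For $\tau\ge0$, let $u=e^{-\tau}$, $\bar u=u/(1+u)$, and
$$w_0=\frac{\sqrt u}{1+u},\qquad w_i=\frac{\sqrt u}{1+uv_i},\qquad w_i'=\frac{\sqrt u}{u+v_i}.$$
Define $F_\tau(Y)=\det(I+TT^\top)\ge1$, where
$$T=\operatorname{diag}(w_0,w_1,\dots,w_n)^{1/2}\begin{pmatrix}\Delta^\top&0\\ Y+\bar u\Delta\Delta^\top&\Delta\end{pmatrix}\operatorname{diag}(w_1',\dots,w_n',w_0)^{1/2}.$$

**Lemma 2.** (a) For every $Y$, admissible or not, $F_\tau(Y)=\det(I+uP(\Delta,\Sigma,Y))/\det(I+uD)$. Moreover,
$$\mathcal E=\min_{Y+Y^\top=-\Delta\Delta^\top}\int_0^\infty\log F_\tau(Y)\,d\tau. \tag{3}$$

(b) We have $\mathcal E\le C\alpha\gamma$, where
$$\alpha=\log\big(2+\Delta^\top(I+\Sigma)^{-1}\Delta\big),\qquad \gamma=\log\big(2+\|\Delta\|^2+\Delta^\top\Sigma^{-1}\Delta\big).$$

(c) Changing each $\lambda_i$ by at most $\delta$ changes $\mathcal E$ by a factor of at most $e^{2\delta}$. Deleting a coordinate with $\Delta_i=0$ leaves $\mathcal E$ unchanged.

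Problem (3) is the non-convex problem that we solve. All proofs are given in the Appendix.

## 4 Global optimization method for the Fisher–Rao distance

### 4.1 Structure of minimizing geodesics

Lemma 2(c) will reduce every input to the following form.

**Assumption 1.** (a) $Q$ is an integer larger than a suitable absolute constant, and $Q\ge n+2\rho$. We write $L=\log Q$. (b) $\lambda_1<\dots<\lambda_n$, and $\Delta_i\ge Q^{-4}$ for all $i$.

Fix a minimizing geodesic, and note that $\|A\|\le Q$. Put
$$\psi(t)=e^{tA/2}(-\mu_t,1,0)\in\mathbb R^{2n+1}.$$
Write $\psi_z$ for its coordinates in an orthonormal eigenbasis of $A$, indexed by the eigenvalues $z$ with multiplicity.

**Lemma 3.** (a) We have $\|\psi\|=1$, $\|A\psi\|^2=2\beta$, $\|\psi'\|^2=\beta/2$, and
$$\psi''=(A^2/4-\beta)\psi,\qquad \|e^{(t-s)A/2}\psi(s)\|^2=1+(\mu_t-\mu_s)^\top\Sigma_t^{-1}(\mu_t-\mu_s).$$

(b) If $\Psi=\int_I\psi\psi^\top dt$ for an interval $I$, then $\|A\Psi+\Psi A\|\le4$.

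(c) If $\beta\le R^2$ on $[s-h,s+h]$, then $\sum_ze^{|z|h/2}\psi_z(s)^2\le e^{2Rh}+4$.

The equation in (a) is the classical Neumann system (Moser, 1980), and (c) is an Agmon-type decay estimate. Both hold for any geodesic. Minimality implies that, wherever the mean moves fast, only a few modes take part.

**Lemma 4.** Let $g\ge1$ and $\Theta\ge Cg^4L^5$. Suppose that $h\sqrt\beta\le\Theta$ on $[t_0-5h,t_0+5h]\subset[0,1]$, and that $h\sqrt\beta\ge\Theta/g$ somewhere in $[t_0-h/2,t_0+h/2]$. Put $\vartheta=\exp(-c\Theta/(gL)^4)$.

Then for each $s\in[t_0-h/2,t_0+h/2]$ there are a symmetric matrix $\tilde A$ and an $\tilde A$-invariant subspace $\mathcal U$ such that
$$\dim\mathcal U\le C(gL)^2,\quad \|A-\tilde A\|_F\le\vartheta,\quad \psi(s)\in\mathcal U,\quad \operatorname{dist}(\psi'(s),\mathcal U)\le\vartheta.$$

**Theorem 1.** Under Assumption 1, there is a set $\mathcal T\subset[0,1]$ of at most $CL^{38}$ times, including $0$ and $1$, such that
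$$\sqrt{\beta(t)}\le \frac{C}{\operatorname{dist}(t,\mathcal T)}\qquad\text{for all }t\in[0,1].$$

### 4.2 Totally nonnegative near-minimizers

**Lemma 5.** Under Assumption 1, for any $0=t_0<\dots<t_m=1$, the matrix with columns $\mu_{t_j}-\mu_{t_{j-1}}$ is TN.

If $X\mathbf 1=\Delta$ and $U+U^\top=\mathbf 1\mathbf 1^\top$, then $Y=-XUX^\top$ is admissible. Put $\Gamma=X^\top\operatorname{diag}(w_i)X$, $\Gamma'=X^\top\operatorname{diag}(w_i')X$, and
$$V=\operatorname{diag}(w_0,\Gamma),\qquad V'=\operatorname{diag}(\Gamma',w_0),\qquad N=\begin{pmatrix}\mathbf 1^\top&0\\ U-\bar u\mathbf 1\mathbf 1^\top&\mathbf 1\end{pmatrix}.$$
Bold subscripts denote minors. The Cauchy–Binet formula gives
$$F_\tau(-XUX^\top)=\det(I+VNV'N^\top)=\sum V_{\mathbf i\mathbf i'}\,N_{\mathbf i\mathbf j}\,N_{\mathbf i'\mathbf j'}\,V'_{\mathbf j\mathbf j'}, \tag{4}$$
where the four index sets have equal size. If $X$ is TN, so are $V$ and $V'$. Let $F^+_\tau(X,U)$ be the sum of the absolute values of the terms in (4).

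**Lemma 6.** Under Assumption 1, there is an absolute integer $C_0$ with the following property. Put $\kappa=\exp(L^{C_0})$. There exist

- an integer $m\le L^{C_0}$;
- an $m\times m$ matrix $U$ with $U+U^\top=\mathbf 1\mathbf 1^\top$, whose entries are multiples of $Q^{-C_0}/2$ of size at most $Q^{C_0}$;
- a matrix $X=X(\theta)$ for which every $\log\frac{\theta_{ij}}{1-\theta_{ij}}$, $j\ge2$, is a multiple of $1/(\kappa Q^7)$ of size at most $Q^2$,

such that for all $\tau\ge0$,
$$F_\tau(-XUX^\top)\le(1+Q^{-3})F_\tau(Y^*),\qquad F_\tau^+(X,U)\le\kappa F_\tau(Y^*).$$

The second inequality limits the cancellation in (4). It is therefore enough to know the minors of $\Gamma$ and $\Gamma'$ to small relative error.

### 4.3 Implementation of the method

Consider a block $\mathcal B$ of consecutive grid rows. Let $G$ be its path matrix from the $m$ top entrances to the $m$ bottom exits. Let $Z$ be its path matrix from its own sources, weighted by $\Delta_i$, to those exits. For row weights $w$, define a nonnegative matrix of order $4^m$ by
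$$\mathcal S^w_{\mathcal B}\big[(\mathbf i,\mathbf i'),(\mathbf j,\mathbf j')\big]=\sum_{S\subset\mathcal B}\Big(\prod_{l\in S}w_l\Big)\binom GZ_{\mathbf i\sqcup S,\;\mathbf j}\binom GZ_{\mathbf i'\sqcup S,\;\mathbf j'}. \tag{5}$$
Here $\binom GZ$ is the stacked matrix, and non-square minors count as zero. By Cauchy–Binet, these matrices multiply when blocks are concatenated. For the whole grid, the row indexed by $(\emptyset,\emptyset)$ lists the minors of $\Gamma$.

Use the quadrature nodes $\tau\in Q^{-4}\mathbb Z\cap[0,CQ]$. Let $\tau_1\le\dots\le\tau_n$ be the sorted values $|\lambda_i|$, with $\tau_0=0$ and $\tau_{n+1}=\infty$. At stage $k$, the $k$ rows of smallest $|\lambda_i|$ form an inner block, which lies between a top block and a bottom block.

- The *inner signature* lists $\mathcal S^w$ and $\mathcal S^{w'}$ of the inner block at all nodes $\tau\ge\tau_k$.
- The *outer signature* lists these matrices for the top and bottom blocks at all nodes $\tau<\tau_{k+1}$.

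The parameters of one row update an inner signature from stage $k$ to $k+1$, and an outer signature from stage $k+1$ to $k$. The distance between two signatures is the largest absolute log-ratio of corresponding nonzero entries. We prune nearby states, as in Ibarra and Kim (1975).

> **Algorithm 1.** Put $\eta=1/(\kappa Q^4)$ and $\delta=\eta/(6n)$. For every $m$ and $U$ in the ranges of Lemma 6, do the following, with row parameters taken from the grid of that lemma.
>
> 1. Build inner signatures forward from stage $0$, and outer signatures backward from stage $n$. At each stage, keep a maximal $\delta$-separated subset of all updates. Assign every update to a kept representative within distance $\delta$.
> 2. Form a layered graph whose stage-$k$ vertices are pairs $(\mathcal I,\mathcal O)$ of representatives. Join $(\mathcal I,\mathcal O)$ to $(\mathcal I',\mathcal O')$ if one choice of row parameters sends $\mathcal I$ to $\mathcal I'$ and $\mathcal O'$ to $\mathcal O$.
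> 3. At each stage-$k$ vertex, evaluate (4) and its absolute sum from the two signatures, obtaining $\hat F_\tau$ and $\hat F^+_\tau$. Give the vertex the cost $Q^{-4}\sum\log(\hat F_\tau+3\eta\hat F_\tau^+)$, summed over the nodes in $[\tau_k,\tau_{k+1})$.
> 4. Find a cheapest path from stage $0$ to stage $n$.
>
> Return the least cost found as the estimate of $\mathcal E$.

**Theorem 2.** There is a deterministic algorithm that, given two nondegenerate Gaussians with rational parameters in any dimension and $\varepsilon\in(0,\frac12)$, returns $\hat\rho$ with
$$|\hat\rho-\rho|\le\varepsilon\min(1,\rho).$$
Its running time is
$$\mathrm{poly}\big(\text{input size},\log(1/\varepsilon)\big)+\exp\big(O(\log^{C}(\Lambda/\varepsilon))\big).$$

In particular, approximating the distance to inverse-polynomial accuracy is not NP-hard unless NP has quasi-polynomial time algorithms.

## 5 A worked example

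Han and Park (2014) consider $\mathcal N(0,\operatorname{diag}(1,0.1))$ and $\mathcal N((1,1),\operatorname{diag}(0.1,1))$. Nielsen (2023) reports $3.1329$ from their shooting method, and $3.1996$ from his explicit curve with 100 steps. That curve is built by setting the corner block of $M$ to zero.

In our normalization, $\Delta=(1,\sqrt{10})$ and $\Sigma=\operatorname{diag}(0.1,10)$. Take
$$X=\operatorname{diag}(1,\sqrt{10}),\qquad U=\begin{pmatrix}0.5&0.8\\0.2&0.5\end{pmatrix}.$$
The eigenvalues of $P(\Delta,\Sigma,-XUX^\top)$ are about $40.16$ and $11.57$, their reciprocals, and $1$. Lemma 1 gives an upper bound of about $3.133$, which matches the shooting value. Thus the corner block already matters in dimension two.

## 6 Conclusion

We wrote the Fisher–Rao distance as a non-convex problem over augmented positive definite matrices and solved it globally in quasi-polynomial time. The main structural result is that a shortest path moves its mean in few bursts. We made no attempt to optimize exponents, and Algorithm 1 is not meant to be practical. Whether a fully polynomial approximation scheme exists remains open.

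## Appendix

### 1. Proof of Lemma 1

Let $J$ exchange the first and third coordinate blocks. The set $\{P\succ0:PJP=J\}$ is the fixed set of the isometry $P\mapsto JP^{-1}J$, so it is totally geodesic. By uniqueness of the block $MDM^\top$ factorization, it consists exactly of the matrices $P(\mu,\Sigma,Y)$ with $Y$ admissible.

The nonzero blocks of $M^{-1}dM$ are $d\mu^\top$, $-d\mu$ and $dY+\mu\,d\mu^\top$. Hence
$$\tfrac14\operatorname{tr}((P^{-1}dP)^2)=d\mu^\top\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}((\Sigma^{-1}d\Sigma)^2)+\tfrac12\|\Sigma^{-1/2}(dY+\mu\,d\mu^\top)\Sigma^{-1/2}\|_F^2.$$
Forgetting $Y$ does not increase length, and the lift $dY=-\mu\,d\mu^\top$ preserves it. This proves the formula for $\rho$. The lift of a minimizing geodesic is a shortest path from $I$, so it equals $e^{tA}$. ∎

### 2. Proof of Lemma 2

(a) Take the Schur complement of the first block of $I+uP$, and apply the congruence $\left(\begin{smallmatrix}1&0\\ \bar u\Delta&I\end{smallmatrix}\right)$. The result is
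$$\operatorname{diag}(1+u,\,I+u\Sigma)+H\operatorname{diag}\big(u(uI+\Sigma)^{-1},\,\bar u\big)H^\top,$$
where $H$ is the middle factor of $T$. This gives the determinant formula.

For admissible $Y$, the eigenvalues of $P$ and of $D$ consist of $1$ and reciprocal pairs. Equation (3) now follows from Lemma 1 and
$$\int_0^\infty\log\frac{(1+e^{z-\tau})(1+e^{-z-\tau})}{(1+e^{-\tau})^2}\,d\tau=\frac{z^2}{2},$$
which is checked by differentiating in $z$.

(b) Split $\Delta=x_1+x_2$ into its coordinates with $v_i\le1$ and those with $v_i>1$. Take
$$Y=-\big(\tfrac12x_1x_1^\top+x_1x_2^\top+\tfrac12x_2x_2^\top\big).$$
Let $a=\Delta^\top(I+\Sigma)^{-1}\Delta$. Let $p_j$ and $q_j$ be the squared norms of $x_j$ with weights $w$ and $w'$. Then
$$p_1,q_2\le2a\sqrt u,\qquad p_2,q_1\le2a/\sqrt u.$$
Since $\bar u\le u$ and $w_0\le\sqrt u$, we get $\|T\|_F^2\le Ce^{2\alpha}$. Also $p_j,q_j\le\sqrt u\,e^\gamma$, so $\|T\|_F^2\le Cue^{2\gamma}$. As $\operatorname{rank}T\le3$,
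$$\log F_\tau(Y)\le C\min\{\alpha,\ \log(1+Ce^{2\gamma-\tau})\}.$$
Integrating over $\tau$ proves (b).

(c) Each weight changes by a factor of at most $e^\delta$, and $F_\tau$ is increasing in the weights. Now use $\log(1+e^{2\delta}x)\le e^{2\delta}\log(1+x)$. If $\Delta_i=0$, deleting the corresponding row and column of $T$ cannot increase $F_\tau$, while extending $Y$ by zeros preserves it. ∎

### 3. Proof of Lemma 3

(a) The matrix $O_t=e^{tA/2}M_t^{-\top}D_t^{-1/2}$ is orthogonal and preserves the form $J$, so it commutes with $J$. Its block columns are $E_t$, $\psi(t)$ and $JE_t$, where $E_t=e^{tA/2}\iota\Sigma_t^{1/2}$ and $\iota y=(y,0,0)$. In particular, $J\psi=\psi$. Also $JA=-AJ$.

Differentiating $e^{tA}=M_tD_tM_t^\top$ gives
$$O_t^\top AO_t=\begin{pmatrix}-B_t&b_t&0\\ b_t^\top&0&-b_t^\top\\ 0&-b_t&B_t\end{pmatrix},\qquad B_t=\Sigma_t^{-1/2}\Sigma_t'\Sigma_t^{-1/2},\quad b_t=\Sigma_t^{1/2}b. \tag{6}$$
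Thus $\|B_t\|\le Q$ and $\sqrt\beta\le Q$. With $\xi=E_tb_t$, equations (1) and (6) give
$$A\psi=\xi-J\xi,\qquad \psi'=-\tfrac12(\xi+J\xi),\qquad \xi'=-\tfrac12A\xi+\beta\psi.$$
These yield the norms and the differential equation. The last identity is the value of the quadratic form $M_tD_tM_t^\top$ at $(-\mu_s,1,0)$.

(b) The projection $\Pi=E_tE_t^\top$ onto the range of $e^{tA/2}\iota$ satisfies
$$\Pi'=\tfrac12\big((I-\Pi)A\Pi+\Pi A(I-\Pi)\big)=\tfrac12(\psi\xi^\top+\xi\psi^\top).$$
Hence $2(\Pi-J\Pi J)'=A\psi\psi^\top+\psi\psi^\top A$. Integrate and use $\|\Pi-J\Pi J\|=1$.

(c) The modes with $|z|<4R$ contribute at most $e^{2Rh}$. For the others, $\psi_z''=q\psi_z$ with $q\ge z^2/16$. The maximum principle gives
$$|\psi_z(s)|\le e^{-|z|h/4}\big(|\psi_z(s-h)|+|\psi_z(s+h)|\big).$$
Square and sum. ∎

### 4. Proof of Lemma 4

The restriction of the geodesic to $[t_0-h,t_0+h]$ is minimizing. Rescale it to $[0,1]$ and normalize its endpoints. In this proof all symbols refer to the rescaled geodesic, except that $Q$ is unchanged. We have $s\in[\frac14,\frac34]$.

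*Step 1: basic bounds.* Apply Lemma 3(c) with radius $4h$ at the two ends of the original interval. By Lemma 3(a), $\gamma\le C\Theta$. Lemma 2(b) then gives
$$\mathcal E\le C\alpha\Theta. \tag{7}$$
The covariance path has Fisher speed at most $\rho$, so (2) gives
$$\|\log(\Sigma^{-s/2}\Sigma_s\Sigma^{-s/2})\|_F\le\sqrt{\mathcal E}. \tag{8}$$

Define $|x|_*=\max_t\|\Sigma_t^{1/2}x\|$. By (1), $K_s=K_t+b(\mu_t-\mu_s)^\top$ and $|(\mu_t-\mu_s)^\top x|\le Q|x|_*$. Therefore
$$|b|_*\le Q,\qquad |K_sx|_*\le Q^3|x|_*. \tag{9}$$
The same bound holds for $K_0$.

*Step 2: a fast mean forces a large excess.* Let $y_i=v_i^{s/2}e^{sA/2}\iota e_i$, and let $\nu_i$ be its spectral measure for $A$. The endpoint conditions say that
$$\int e^{-s(z+\lambda_i)}d\nu_i=\int e^{(1-s)(z+\lambda_i)}d\nu_i=1.$$
Thus $\int e^{|z+\lambda_i|/4}d\nu_i\le2$, and
$$|\langle A^k\psi(s),y_i\rangle|\le\|A^ky_i\|\le2(|\lambda_i|+8k)^k.$$

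For a second bound, put $f_k=\Sigma_s^{-1/2}E_s^\top A^k\psi(s)$. By (6), $f_0=0$ and $f_{k+1}=-K_sf_k+(\psi^\top A^k\psi)b$. By (9), $|f_k|_*\le Q^{4k}$. Hence
$$|\langle A^k\psi(s),y_i\rangle|=v_i^{s/2}|(f_k)_i|\le Q^{4k}e^{-|\lambda_i|/8}.$$
Use this bound when $|\lambda_i|\ge32kL$, and the first bound otherwise. Every inner product is then at most $2(40kL)^k$.

For odd $k$ we have $JA^k\psi=-A^k\psi$, so $\|A^k\psi\|=\sqrt2\,\|E_s^\top A^k\psi\|$. Since $E_s=(y_1,\dots,y_n)\Sigma^{-s/2}\Sigma_s^{1/2}$, (8) gives
$$\|A^k\psi(s)\|\le C\sqrt n\,e^{\sqrt{\mathcal E}}(40kL)^k.$$
Let $k$ be the least odd integer above $\sqrt{\mathcal E}+L$. Then
$$\sqrt{2\beta(s)}\le\|A^k\psi(s)\|^{1/k}\le CL(\sqrt{\mathcal E}+L).$$
The hypothesis now implies $\sqrt{\mathcal E}\ge c\Theta/(gL)$. Together with (7), this gives
$$\alpha\ge c\Theta/(gL)^2,\qquad \mathcal E/\alpha^2\le C(gL)^2. \tag{10}$$

*Step 3: Krylov volumes are small.* Let $\mathcal V_k(S)$ be the Gram determinant of $b,K_0b,\dots,K_0^{k-1}b$ in the inner product $S$. By (9), $\mathcal V_k(I+\Sigma)\le Q^{Ck^2}$.

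Give $\mathbb R^{2n+1}$ the norm defined by $I+e^A$. In this norm $A$ still has norm at most $Q$. The squared norm of $(y,0,0)$ is $y^\top(I+\Sigma^{-1})y$, and the least squared norm of a vector $(y,1,0)$ is $e^\alpha$.

If $y$ is orthogonal to $b,\dots,K_0^{j-1}b$, then (6) at time $0$ shows that $A^{j+1}\iota y=(*,\ \pm y^\top K_0^jb,\ 0)$. So
$$|y^\top K_0^jb|^2\le e^{-\alpha}Q^{2j+2}\,y^\top(I+\Sigma^{-1})y.$$
By duality and Gram–Schmidt, $\mathcal V_k((I+\Sigma^{-1})^{-1})\le e^{-\alpha k}Q^{Ck^2}$.

For $v>0$ we have $v^s\le(1+v^{-1})^{-1/4}(1+v)^{3/4}$. Cauchy–Binet and Hölder's inequality therefore give $\mathcal V_k(\Sigma^s)\le e^{-\alpha k/4}Q^{Ck^2}$. By (8),
$$\mathcal V_k(\Sigma_s)\le\exp\big(-\alpha k/4+\sqrt{k\mathcal E}+Ck^2L\big).$$
Take $k=\lceil C(gL)^2\rceil$. By (10) and the lower bound on $\Theta$, the right side is at most $e^{-\alpha k/8}$.

*Step 4: the subspace.* By (1), replacing $K_0$ by $K_s$ changes the Krylov vectors by a unitriangular transformation. So $\mathcal V_k(\Sigma_s)$ is the Gram determinant of $b_s,B_sb_s,\dots,B_s^{k-1}b_s$.

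Let $a_0=\|b_s\|$, and let $a_1,a_2,\dots$ be the off-diagonal Lanczos coefficients of $(B_s,b_s)$, set to zero after termination. Then
$$\mathcal V_k(\Sigma_s)=\prod_{j<k}(a_0\cdots a_j)^2.$$
Hence $a_j\le e^{-\alpha/(16k)}$ for some $j<k$.

Let $\mathcal U$ be spanned by $\psi(s)$ and the images of the first $j$ Lanczos vectors under $E_s$ and $JE_s$. Obtain $\tilde A$ by deleting the blocks of $A$ between $\mathcal U$ and $\mathcal U^\perp$. By (6), $\|A-\tilde A\|_F=2a_j$. Also $\psi'(s)\in\mathcal U$ if $j\ge1$, while $\|\psi'(s)\|\le a_0$ if $j=0$.

Undoing the time change multiplies these errors by $1/(2h)\le gQ/\Theta\le Q$. This factor is absorbed by decreasing $c$. ∎

### 5. Proof of Theorem 1

*Step 1: peaks.* Call $t$ a *peak of height* $R=\sqrt{\beta(t)}>0$ if $\beta\le4R^2$ on its interval $[t-1/R,t+1/R]$.

On the middle half of this interval, Lemma 3(c) gives $\sum_ze^{|z|/(4R)}\psi_z^2\le C$. There we have $|\beta'|=|\langle A^2\psi,\psi'\rangle|\le CR^3$, and $\sum_{|z|>C_1R}z^2\psi_z^2\le R^2/4$ for an absolute constant $C_1\ge1$. Since $\sum_zz^2\psi_z^2=2\beta$, it follows that
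$$\int_{t-1/R}^{t+1/R}\ \sum_{|z|\le C_1R}|z|\,\psi_z^2\ \ge c. \tag{11}$$

*Step 2: a counting bound.* Suppose the conclusion of Lemma 4 holds at a point $s$ of an interval $I$, and let $1\le R\le CQ$. Let $\phi_0(t,z)$ and $\phi_1(t,z)$ be the fundamental solutions of $y''=(z^2/4-\beta)y$ based at $s$. Let $\mathcal G$ bound both for $t\in I$ and complex $|z|\le2R+1$. We claim that
$$\mathcal G\vartheta\le Q^{-3}\quad\Longrightarrow\quad\int_I\ \sum_{|z|\le R}|z|\,\psi_z^2\le C\dim\mathcal U. \tag{12}$$

Let $\chi$ be the piecewise linear cutoff equal to $1$ on $[-R,R]$ and to $0$ outside $[-2R,2R]$. Then
$$\chi(A)\psi(t)=(\chi\phi_0)(A)\,\psi(s)+(\chi\phi_1)(A)\,\psi'(s).$$
By Cauchy's estimate, $\chi\phi_0$ and $\chi\phi_1$ are $C\mathcal G$-Lipschitz in $z$. For symmetric matrices, $\|f(A)-f(\tilde A)\|_F\le\operatorname{Lip}(f)\|A-\tilde A\|_F$. So $\chi(A)\psi(t)$ lies within $CQ^{-2}$ of $\mathcal U$.

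Thus $\Psi_\chi=\chi(A)\Psi\chi(A)$ is within $CQ^{-2}$, in nuclear norm, of a matrix of rank at most $\dim\mathcal U$. By Lemma 3(b), $\|A\Psi_\chi+\Psi_\chi A\|\le4$. Consequently
$$2\operatorname{tr}(|A|\Psi_\chi)\le\|A\Psi_\chi+\Psi_\chi A\|_1\le8\dim\mathcal U+1,$$
which proves (12).

To bound $\mathcal G$, split $I$ into pieces $I_l$ with $R_l=\max_{I_l}\sqrt\beta$. On each piece, apply Grönwall's inequality to $(y,\,y'/(R+R_l))$. This gives
$$\log\mathcal G\le CR|I|+C\sum_l(R_l|I_l|+L). \tag{13}$$

*Step 3: windows.* For $j\in\mathbb Z$, let
$$W_j=\Big\{t:\ \tfrac j{100}\le\log\tfrac t{1-t}\le\tfrac{j+1}{100}\Big\},\qquad W_j^+=W_{j-1}\cup W_j\cup W_{j+1}.$$
On $W_j$ we have $|W_j|\asymp\min(t,1-t)$, and consecutive lengths have ratio at most $e^{1/100}$. Define
$$\Theta_j=|W_j|\max_{W_j}\sqrt\beta,\qquad \Theta_j^+=\max_{|l-j|\le1}\Theta_l,\qquad \bar\Theta_j=\max_i2^{-|i-j|}\Theta_i.$$
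If $\Theta_j<1$, the points $0$ and $1$ give the required bound on $W_j$. Only $O(L)$ windows have $\Theta_j\ge1$, since $\sqrt\beta\le Q$. Fix one of them.

Suppose $t\in W_j$ and $\sqrt{\beta(t)}\ge10/|W_j|$; the other points are again handled by $0$ and $1$. If $t$ is not a peak, move to a point of its interval where the height more than doubles, and repeat. This process ends at a peak within $2/\sqrt{\beta(t)}$ of $t$, whose interval lies in $W_j^+$.

Among these peaks, select a maximal family $\mathcal T_j$ with disjoint intervals, treating dyadic classes of heights in decreasing order. Then $\operatorname{dist}(t,\mathcal T_j)\le5/\sqrt{\beta(t)}$. With $R=C_1\max_{W_j^+}\sqrt\beta$, (11) gives
$$|\mathcal T_j|\le C\int_{W_j^+}\sum_{|z|\le R}|z|\,\psi_z^2. \tag{14}$$

Set $g=C_2L^4$ and $\Theta_*=C_3L^{37}$, choosing $C_2$ and then $C_3$ large. If $\bar\Theta_j<\Theta_*$, then (14) gives $|\mathcal T_j|\le C\Theta_*$. Assume from now on that $\bar\Theta_j\ge\Theta_*$.

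*Step 4: the case $\Theta_j^+\ge\bar\Theta_j/g$.* Apply Lemma 4 at the midpoint of $W_j$, with $h=4|W_j|$, $\Theta=C\bar\Theta_j$, and $Cg$ in place of $g$. Its conclusion holds at every point of $W_j^+$.

Split $W_j^+$ into $C(gL)^4$ equal pieces. By (13), the hypothesis of (12) holds on each piece. Hence $|\mathcal T_j|\le C(gL)^6$.

*Step 5: the case $\Theta_j^+<\bar\Theta_j/g$.* Let $i$ attain the maximum defining $\bar\Theta_j$. Then $|i-j|\le CL$, and $\bar\Theta_l=2^{-|l-i|}\Theta_i$ for all $l$ from $i$ to $j$. In particular $\bar\Theta_i=\Theta_i$. So Lemma 4 applies at a point of $W_i$ with an absolute constant in place of $g$, and gives
$$\dim\mathcal U\le CL^2,\qquad \vartheta\le e^{-c\Theta_i/L^4}.$$

Let $I$ be the smallest interval containing $W_i$ and $W_j^+$. Since $|I|\le C2^{|i-j|}|W_j|$, we have $R|I|\le C\Theta_i/g$. We bound the sum in (13) window by window.

- A window with $\Theta_l\le2\bar\Theta_l/g$ is used as a single piece. This includes the three windows of $W_j^+$. Together these windows contribute at most $C\Theta_i/g+CL^2$.
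- Every other window is covered by Step 4. Subdivide it geometrically toward $\mathcal T_l$, down to length $1/Q$. This gives at most $C(gL)^6L$ pieces, on each of which the length times $\max\sqrt\beta$ is at most $C$.

Thus $\log\mathcal G\le C\Theta_i/g+C(gL)^6L^3$. By the choice of $C_2$ and $C_3$, we have $\mathcal G\vartheta\le Q^{-3}$. Now (12) and (14) give $|\mathcal T_j|\le CL^2$.

The set $\mathcal T=\{0,1\}\cup\bigcup_j\mathcal T_j$ has the stated properties. ∎

### 6. Proof of Lemma 5

The argument follows the classical theory of disconjugate equations (Coppel, 1971).

The Krylov space of $(B_0,b)$ is all of $\mathbb R^n$. Otherwise, reflection in that space would fix the geodesic, and $\Delta$ would lie in a proper $\Sigma$-invariant subspace. This contradicts Assumption 1(b). So there is an orthonormal basis in which $b=\|b\|e_1$ and $B_0=K_0$ is tridiagonal with positive off-diagonal entries.

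In this basis, let $\Sigma_t=\Phi_t\Phi_t^\top$ be the Cholesky factorization. By (1), $K_t$ is upper Hessenberg with positive subdiagonal. The same is true of the symmetric matrix
$$\Phi_t^\top K_t\Phi_t^{-\top}=\Phi_t^{-1}\Phi_t'+(\Phi_t^{-1}\Phi_t')^\top.$$
Hence $\Phi_t^{-1}\Phi_t'$ is lower bidiagonal with positive subdiagonal, and $\Phi_s^{-1}\Phi_t$ is TN for $s\le t$.

In the induced equation for $k\times k$ minors, every index set is connected to $\{1,\dots,k\}$ through positive coefficients. So all $k\times k$ minors in the first $k$ columns of $\Phi_1$ are positive, and $\Sigma=\Phi_1\Phi_1^\top$ is TP.

The velocity $x(t)=\mu_t'$ is a positive multiple of $\Phi_te_1$. Extend $x$ and $\Phi$ from $[0,1)$ to $\mathbb R$ by $x(t+1)=\Sigma x(t)$ and $\Phi_{t+1}=\Sigma\Phi_t$. At each integer, $\Phi$ jumps by the TN factor $\Phi_1^\top$. So $\Phi_s^{-1}\Phi_t$ is TN for all $s\le t$.

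Prepending the column $e_1$ preserves total nonnegativity. By induction, $\Phi_{t_1}^{-1}(x(t_1),\dots,x(t_k))$ is TN for increasing times. In particular,
$$\det(x(t_1),\dots,x(t_n))\ge0\qquad(t_1<\dots<t_n). \tag{15}$$
Since $\Sigma$ is TP, the same induction shows that $\det(b,\Sigma b,\dots,\Sigma^{n-1}b)>0$.

Pass to the ordered eigenbasis of $\Sigma$, with signs chosen so that all $b_i>0$. The last determinant becomes a positive multiple of a Vandermonde determinant. The orientation is therefore unchanged, and (15) still holds.

Fix $0<t_1<\dots<t_k<1$ and a row index $i\le n-k+1$. In (15), add $i-1$ consecutive integer times ending at $-N$, and $n-i-k+1$ consecutive integer times starting at $N$. As $N\to\infty$, the dominant term in the Laplace expansion is a positive multiple of the minor of $(x(t_1),\dots,x(t_k))$ in rows $i,\dots,i+k-1$. So that minor is nonnegative.

The coordinates of $x$ are analytic on $[0,1]$. They are linearly independent, since the derivatives of $x$ at $0$ span the Krylov space. Hence these minors are positive for generic times. By Fekete's criterion and continuity, $(x_i(t_j))$ is TN for all increasing times in $[0,1]$.

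Integrating over consecutive intervals preserves this property. Finally, $\int_0^1x_i>0$, so our choice of signs agrees with Assumption 1. ∎

### 7. Proof of Lemma 6

*Step 1: a perturbation bound.* Let $s_1\le\dots\le s_p$ lie in $[0,1]$. Let $H_a$ be arbitrary $n\times n$ matrices, and put $\tilde H_a=\Sigma_{s_a}^{-1/2}H_a\Sigma_{s_a}^{-1/2}$. With $|H|=(H^\top H)^{1/2}$, we claim that
$$F_\tau\Big(Y^*+\sum_aH_a\Big)\le F_\tau(Y^*)\prod_a\det(I+|\tilde H_a|)^2. \tag{16}$$

Let $Z_a$ be the identity with $H_a$ added in block $(3,1)$, and let $S=e^{A/2}$. The perturbed matrix $P$ is $\tilde S\tilde S^\top$, where
$$\tilde S=Z_1\cdots Z_pS=S^{s_1}h_1S^{s_2-s_1}h_2\cdots h_pS^{1-s_p},\qquad h_a=S^{-s_a}Z_aS^{s_a}.$$
Since $Z_a$ commutes with $M_{s_a}$, the matrix $O_{s_a}^\top h_aO_{s_a}$ is the identity with $\tilde H_a$ in block $(3,1)$. Thus $\|\wedge^kh_a\|\le\det(I+|\tilde H_a|)$ for every $k$.

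Hölder's inequality for Schatten norms gives
$$\|\wedge^k\tilde S\|_F\le\|\wedge^kS\|_F\prod_a\|\wedge^kh_a\|.$$
Now (16) follows from Lemma 2(a) and $\det(I+u\tilde S\tilde S^\top)=\sum_ku^k\|\wedge^k\tilde S\|_F^2$.

*Step 2: local low rank.* Put $\ell(t)=\max(\operatorname{dist}(t,\mathcal T),1/Q)$. By Theorem 1, $[0,1]$ splits into $p\le CL^{39}$ intervals $I_a$, with left endpoints $s_a$ and lengths at most $c\,\ell(s_a)$.

Fix one interval, with left endpoint $s$ and length $h$, and write $\ell=\ell(s)$. Use affine coordinates in which $\mu_s=0$ and $\Sigma_s=I$. Lemma 3(c), or the bound $\|A\|\le Q$ when $\ell=1/Q$, gives $\|A^j\psi(s)\|\le C(Cj/\ell)^j$ for $j\ge1$.

A Schur complement in (6) gives the power series identity
$$\sum_{j\ge0}\|A^j\psi(s)\|^2x^{j}=\Big(1-2\sum_{j\ge0}\|B_s^jb_s\|^2x^{j+1}\Big)^{-1}.$$
Comparing coefficients, $\|B_s^jb_s\|\le\|A^{j+1}\psi(s)\|$.

By (1), $\mu''=B_s\mu'-\beta\mu$. So $\mu_t'=\phi_t(B_s)b_s$ for an entire function $\phi_t$. Since $\beta h^2\le1$ on the interval, Grönwall's inequality gives $|\phi_t(z)|\le Ce^{h|z|}$. The $j$th Taylor coefficient of $\phi_t$ is therefore at most $C(eh/j)^j$.

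For small $c$, the $j$th term of $\phi_t(B_s)b_s$ has norm at most $C2^{-j}/h$. Thus $\|\mu'\|\le C/h$, and $\mu'$ stays within $C2^{-r}/h$ of a fixed subspace of dimension at most $r$. Take $r=\lceil CL\rceil$.

*Step 3: the columns.* Divide $I_a$ into $Q^6$ equal parts. Replacing $\mu$ by the resulting polygon changes $\int_{I_a}(\mu-\mu_s)\,d\mu^\top$ by $O(Q^{-6})$ in nuclear norm.

Project the chords onto the subspace from Step 2, and choose among the projections a basis of their span with maximal volume. By Cramer's rule, every projected chord is a combination of these with coefficients in $[-1,1]$. Cut $I_a$ at the endpoints of the selected chords. Let $X_a$ have the resulting increments of $\mu$ as its columns; there are at most $2r+1$ of them.

The symmetric part of the integral is exactly $\frac12X_a\mathbf 1\mathbf 1^\top X_a^\top$. Express its skew part through the selected chords and round the coefficients. This gives
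$$\int_{I_a}(\mu-\mu_{s_a})\,d\mu^\top=X_aU_aX_a^\top+H_a,\qquad U_a+U_a^\top=\mathbf 1\mathbf 1^\top,\qquad \|\tilde H_a\|_1\le Q^{-5},$$
with $U_a$ on the required grid.

Return to the original coordinates and let $X=(X_1,\dots,X_p)$. By Lemma 5, $X$ is TN, and $X\mathbf 1=\Delta$. Let $U$ have diagonal blocks $U_a$, ones above them and zeros below them. Then $-XUX^\top=Y^*+\sum_aH_a$. Since $p\le Q$, (16) gives
$$F_\tau(-XUX^\top)\le e^{2Q^{-4}}F_\tau(Y^*). \tag{17}$$

*Step 4: cancellation.* For a square matrix $U$, put $N_1(U)=\left(\begin{smallmatrix}\mathbf 1^\top&1\\ U&\mathbf 1\end{smallmatrix}\right)$. Let $\tilde F(U)$ and $\tilde F^+(U)$ be (4) and its absolute sum, with $N_1(U)$ in place of $N$.

For index sets of equal size, define the arrays
$$n_0(\mathbf i,\mathbf j)=U_{\mathbf i\mathbf j},\qquad n_1(\mathbf i,\mathbf j)=\det\begin{pmatrix}U[\mathbf i,\mathbf j]&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}.$$
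Give arrays the seminorm $\|a\|_\Gamma^2=\sum\Gamma_{\mathbf i\mathbf i'}\,a(\mathbf i,\mathbf j)\,a(\mathbf i',\mathbf j')\,\Gamma'_{\mathbf j\mathbf j'}$. It is monotone on nonnegative arrays.

The minors of $N$ and $N_1(U)$ that use exactly one of the border row and the border column are equal. The remaining minors contribute
$$\|n_0+\bar un_1\|_\Gamma^2+w_0^2\|n_1\|_\Gamma^2\ \text{ to }F_\tau,\qquad \|n_0\|_\Gamma^2+w_0^2\|n_0+n_1\|_\Gamma^2\ \text{ to }\tilde F.$$
Since $\bar u\le w_0\le\frac12$, the triangle inequality gives, for every $U$,
$$\tilde F(U)\le CF_\tau(-XUX^\top),\qquad F_\tau^+(X,U)\le C\tilde F^+(U).$$

Our $U$ satisfies $N_1(U)=\prod_a(I\oplus N_1(U_a)\oplus I)$, where consecutive factors overlap in one coordinate. For each block, choose $U_a^\circ$ such that $N_1(U_a^\circ)$ is TP with rational entries of $\mathrm{poly}(r)$ bits. Rescaling the rows and columns of a Hilbert matrix achieves this. Assemble $U^\circ$ from these blocks in the same way as $U$.

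By Cauchy–Binet, each minor of $N_1(U)$ is at most $\exp(L^C)$ times the corresponding minor of $N_1(U^\circ)$ in absolute value. Hence, for every TN matrix $X$ with $X\mathbf 1=\Delta$,
$$F_\tau^+(X,U)\le\exp(L^C)\,F_\tau(-XU^\circ X^\top). \tag{18}$$

For our $X$, the matrix $X_a(U_a-U_a^\circ)X_a^\top$ has rank at most $2r+1$. In the coordinates of Step 2 its norm is at most $\exp(L^C)$. So (16) gives
$$F_\tau(-XU^\circ X^\top)\le\exp(L^C)\,F_\tau(Y^*). \tag{19}$$

*Step 5: rounding.* Write $X=X(\theta)$. First clip each $\log\frac{\theta_{ij}}{1-\theta_{ij}}$, $j\ge2$, to $[-Q^2,Q^2]$. This changes the exit probabilities by at most $nme^{-Q^2}$.

We have $|\lambda_i|\le Q$, and $\|\Delta\|^2\le e^Q$ by Lemma 3(a). So $T$ changes by at most $e^{CQ-Q^2}$, both for $U$ and for $U^\circ$. The function $\log\det(I+TT^\top)$ is $\sqrt{n+1}$-Lipschitz in Frobenius norm. Thus (17) and (19) survive up to a factor $1+Q^{-4}$. By (18), $F_\tau^+\le\frac12\kappa F_\tau(Y^*)$ for large $C_0$.

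Next round these logarithms toward zero onto the grid. A disjoint path family uses at most $nm$ grid edges. So each term of (4) changes by a factor $1+O(nm/(\kappa Q^7))$, and $F_\tau$ changes by $O(Q^{-5})F_\tau(Y^*)$. Both inequalities of the lemma follow. ∎

### 8. Proof of Theorem 2

*Reduction to Assumption 1.* Equal inputs are detected exactly. Otherwise, put the pair in the normal form of Section 2.1. A numerical diagonalization with polynomially many bits suffices: distinct rational inputs have $\rho\ge2^{-\mathrm{poly}}$, and $\rho$ is 1-Lipschitz in each endpoint.

Let $\rho_0^2=\|\Delta\|^2+\frac12\sum_i\lambda_i^2$. The path $(t\Delta,\Sigma^t)$, and the bound $\Sigma_t\preceq e^{\sqrt2\rho}I$ along a minimizer, give
$$e^{-\sqrt2\rho}\rho_0^2\le\rho^2\le e^{\sqrt2\rho_0}\rho_0^2.$$
If $\rho_0\le\varepsilon/10$, return $\rho_0$. Otherwise $\rho\ge c\varepsilon$, and it is enough to find $\mathcal E$ to additive error $c\varepsilon^3$.

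By Lemma 2(b), $\mathcal E\le C\Lambda^2$. By Lemma 2(c), we may therefore round the $\lambda_i$ to multiples of $c\varepsilon^3/\Lambda^2$. Rotate each eigenspace so that $\Delta$ has at most one nonzero coordinate in it, make that coordinate positive, and delete the others.

The reduced pair has dimension and distance at most $(\Lambda/\varepsilon)^C$. Choose $Q=\lceil(\Lambda/\varepsilon)^{C}\rceil$ with a larger constant. Setting the coordinates $\Delta_i<Q^{-4}$ to zero changes the squared distance by $O(Q^{-2})$, so we delete them too. If no coordinate remains, the reduced excess is zero. Otherwise Assumption 1 holds.

It remains to show that Algorithm 1 finds the reduced excess to error $O(Q^{-2})$ in time $\exp(L^C)$.

*Correctness.* For $Y^*$ and for every candidate $Y$, we have $\|T\|_F^2\le e^{CQ-\tau}$. The tail of (3) beyond the last node is therefore negligible. Lemma 2(a) gives $|\partial_\tau\log F_\tau|\le2n+1$, so the quadrature error is $O(Q^{-2})$.

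Every sequence of row parameters determines a path in the layered graph, and every path arises in this way. Updates are linear with nonnegative coefficients. So each signature on the path is within distance $n\delta$ of the true signature of that sequence. Each term of (4) is then computed within a factor $e^{6n\delta}=e^\eta$, and
$$F_\tau\le\hat F_\tau+3\eta\hat F_\tau^+\le F_\tau+6\eta F_\tau^+.$$

All candidates are admissible, so every path costs at least $\mathcal E-O(Q^{-2})$. For the candidate of Lemma 6, the right side is at most $(1+O(Q^{-3}))F_\tau(Y^*)$. Its path costs at most $\mathcal E+O(Q^{-2})$.

*Number of signatures.* Every representative is the exact signature of some choice of rows. By Laplace expansion and Cauchy–Binet, each entry of (5) is a polynomial of degree at most $2m$ in the entries of $G$ and $Z^\top\operatorname{diag}(w_l)Z$. It is also a polynomial of degree at most $m$ in the weights, with nonnegative coefficients.

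Fix one of the three blocks and a node stored in its signature. Either $uv_l\le1$ throughout the block or $uv_l\ge1$ throughout it. The same holds for $u/v_l$. So each of $w_l$ and $w_l'$ has the form
$$\frac{\text{const}}{1+x_l}\qquad\text{or}\qquad\frac{\text{const}\cdot v_l^{-1}}{1+x_l},$$
where $x_l\in[0,1]$ is a constant multiple of $v_l$ or of $v_l^{-1}$.

Truncate the series $\frac1{1+x}=\frac12\sum_j(\frac{1-x}2)^j$ after $q=\lceil C\log(m/\delta)\rceil$ terms. This replaces each weight by a Laurent polynomial in $v_l$, and moves each signature by less than $\delta/4$.

After this replacement, all entries at all nodes are polynomials in the entries of
$$G\qquad\text{and}\qquad Z^\top\operatorname{diag}(v_l^{\,j})Z,\quad |j|\le q.$$
These are $O(m^2q)=L^{O(1)}$ real variables.

A signature has at most $Q^C16^m$ entries. Its zero pattern is fixed, and its nonzero entries lie in $[e^{-Q^C},e^{Q^C}]$. Compare each approximated entry with every threshold $e^{j\delta/4}$ in this range. This gives $\exp(L^C)$ polynomials of degree at most $2m$. By the bound in Section 2.3, they have at most $\exp(L^C)$ sign patterns.

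Signatures with the same pattern are at distance less than $\delta$. So each stage keeps at most $\exp(L^C)$ representatives.

*Running time.* There are at most $\exp(L^C)$ choices of $U$, choices of parameters for one row, and terms in (4). Logarithms are taken only of numbers that are at least $1$, and $Q^{O(1)}$ bits of precision suffice throughout. The total time is $\exp(L^C)$, with $L=O(\log(\Lambda/\varepsilon))$. ∎
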